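\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\length}{length}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\HB}{\mathrm{HB}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Upper Bounds on Kendall Tau Permutation Code Sizes From Dual Solutions Built on Pretty Good Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Hagiwara relaxed the optimal code size problem for the Kendall tau metric to a semidefinite program (SDP), bounded the SDP by a linear program, and asked whether the SDP beats the Hamming bound at large lengths. We construct new dual solutions from pretty good measurements. For all large lengths $n$ and all distances $2n\le d\le n(n-1)/4$, they beat the Hamming bound by an exponential factor. For $d=o(n^2)$ our bound is $((1+o(1))\,n^2/(\pi^{3/2}d))^n$. If also $d/n\to\infty$, this is eventually within a factor $1.327^n$ of the optimal code size. For $d\sim\delta\binom n2$ with $0<\delta\le1/2$, we obtain the first Kabatiansky--Levenshtein exponent at the angle $\pi\delta$. For $d=\frac{1-\eps}{2}\binom n2$ with $\eps\to0^+$ and $n\eps^2/\ln n\to\infty$, we prove matching upper and lower bounds on the SDP: the logarithm of its value is $(\frac98+o(1))\,n\eps^2\ln(1/\eps)$.
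\end{abstract}

\section{Introduction}

Rank modulation stores data in the relative order of $n$ cell levels, and its typical errors swap neighbours in that order~\cite{JSB}. One is led to ask for the largest number $\mu(n,d)$ of permutations at pairwise Kendall tau distance at least $d$. Barg and Mazumdar~\cite{BM} determined the coefficient of $n\ln n$ in $\ln\mu(n,d)$, but for $d\gg n$ an exponential factor separates the Hamming (sphere packing) bound from the Gilbert--Varshamov bound. Later upper bounds use anticodes~\cite{BE}, integer programs~\cite{Abd} and eigenvalues~\cite{Abiad}; see~\cite[Sec.~3.4]{Abiad} for a recent summary. To our knowledge none of them changes the exponent of the Hamming bound. Bounds for binary codes of length $\binom n2$ also apply, but they help only at relative distance $1/2-o(1)$ or more.

Lim and Hagiwara~\cite{LH} brought Delsarte's method to this problem. They wrote down a semidefinite programming (SDP) relaxation, and their main theorem bounds it by a linear program (LP) over a commuting family of dual solutions. They evaluated the LP for $n\le11$. It sometimes improves on the Singleton bound, but not on the Hamming bound once $n>4$. They asked whether the SDP does better at large lengths, and which dual solutions should be searched.

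Bounds for binary and spherical codes have advanced recently. Alrabiah and Guruswami~\cite{AG} bound the rate of a binary code by the Holevo information of any quantum channel whose pretty good measurement makes few bit errors; see~\cite{ABCR} for constant-composition codes. The moving-subspace certificates of~\cite{OAI} improve the classical binary and spherical bounds. Salmon~\cite{Sal1,Sal2} showed that the channel criterion bounds Delsarte's program itself, and used Gaussian states in the spherical case. We take the use of pretty good measurements, and the Gaussian family, from these works.

The Kendall tau metric is a sum over $\binom n2$ strongly dependent comparisons, rather than over $n$ coordinates. We first give a finite-length dual solution that needs neither a product structure nor a symmetric ensemble. We then apply it to permutations obtained by sorting $n$ random real numbers. For large $n$ this beats the Hamming bound exponentially throughout $2n\le d\le n(n-1)/4$. When $n\ll d\ll n^2$, the bounds take the form $((C+o(1))n^2/d)^n$. Codes exist with $C=e^{-2}\approx0.135$, the Hamming bound gives at best $C=2e^{-2}\approx0.271$, and we obtain $C=\pi^{-3/2}\approx0.180$. When the relative distance tends to $1/2$ from below, not too fast, we also prove that no dual solution improves the leading term of our exponent.

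We claim no asymptotic improvement for $d<2n$, and optimality is proved only in the last regime. Our asymptotic bounds come with no explicit threshold on $n$, so we add a closed-form bound for short codes of relative distance near $1/2$.

\section{Background}

\subsection{The Metric and the Classical Bounds}

Let $\Sym_n$ be the symmetric group and put $N=\binom n2$. The \textbf{Kendall tau metric} is $\dist(x,y)=\length(x^{-1}y)$, where the length is the number of inversions. For a pair $a=(i,j)$ with $i<j$, let $\ell_a(x)$ be $1$ if $x^{-1}(i)<x^{-1}(j)$ and $0$ otherwise. Then
\[
\dist(x,y)=\sum_a|\ell_a(x)-\ell_a(y)| .
\]
Put $\tau(x,y)=1-2\dist(x,y)/N$. For $z\in\Real^n$ with distinct entries, $\sort(z)$ is the permutation $x$ with $z_{x(1)}<\dots<z_{x(n)}$. Thus $\dist(\sort(z),\sort(z'))$ counts the pairs $i<j$ with $(z_i-z_j)(z_i'-z_j')<0$.

\begin{defn}[Optimal code size]
For real $1\le d\le N$, let $\mu(n,d)$ be the largest size of a subset of $\Sym_n$ whose distinct elements are at distance at least $d$.
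\end{defn}

The \textbf{Hamming bound} $\HB(n,d)$ is $n!$ divided by the number of permutations of length less than $d/2$. By counting inversion tables, at most $\binom{n+\lfloor t\rfloor}{n}\le(t/n)^n(1+n/t)^{n+t}$ permutations have length at most $t$. The function $(1+1/r)^{1+r}$ decreases from $4$ to $e$ on $r\ge1$, and $n!\ge(n/e)^n$. Hence
\begin{equation}\label{eq:HB}
\HB(n,d)\ge\Big(\frac{n^2}{2e\,d}\Big)^n\ \text{ if } d\ge2n,\qquad
\HB(n,d)\ge\Big(\frac{(2-o(1))n^2}{e^2d}\Big)^n\ \text{ if } d/n\to\infty .
\end{equation}
The same count gives the Gilbert--Varshamov estimate
\begin{equation}\label{eq:GV}
\mu(n,d)\ge\Big(\frac{(1-o(1))n^2}{e^2d}\Big)^n\quad\text{if } d/n\to\infty .
\end{equation}

\subsection{The Dual Problem and the LP Bound}

Let $w_0$ be the longest permutation. The group $\mathcal G=\Sym_n\times\{\mathrm{id},w_0\}$ acts on $\Sym_n$ by $x\mapsto\alpha x\beta^{-1}$, transitively and isometrically. Write $J$ for the all-ones matrix and $\succeq$ for the positive semidefinite order.

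\begin{defn}[Dual problem, cf.~\cite{LH}]\label{def:dual}
A real symmetric $\mathcal G$-invariant matrix $M$, indexed by $\Sym_n$, is \textbf{feasible} if $M\succeq J$ and $M_{x,y}\le0$ whenever $\dist(x,y)\ge d$. Its diagonal is a constant $b_1$. Let $b_1^*(n,d)$ be the least $b_1$ over all feasible $M$.
\end{defn}

Summing $M$ over $\mathcal V\times\mathcal V$ for a code $\mathcal V$ gives $|\mathcal V|^2\le b_1|\mathcal V|$, so $\mu(n,d)\le b_1^*(n,d)$. The main theorem of~\cite{LH} states that $b_1^*(n,d)\le\mathrm{LP}(n,d)$. Here $\mathrm{LP}(n,d)$ is the least $b_1$ over a family of feasible matrices in which $M_{x,y}$ is unchanged when $x^{-1}y$ is conjugated by the centralizer $\Theta_n$ of $w_0$. This extra invariance is costly.

\begin{pro}\label{pro:LP}
For each $\delta<1/2$ there is $\xi>0$ such that $\mathrm{LP}(n,d)\ge n^{\xi n}$ for all large $n$ and all $d\le\delta N$.
\end{pro}

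So at fixed relative distance below $1/2$ the LP is superexponential, and a different family is needed. All proofs are in the appendix.

\section{Semidefinite Programming (SDP) Bounds From Ensembles}

A \textbf{state} is a positive semidefinite operator of trace one on a separable Hilbert space. An \textbf{ensemble} is a random variable $\omega$ together with states $\rho_\omega$ that depend measurably on it. Put $\sigma=\E\rho_\omega$ and $R=\sigma^{1/2}$, and discard the kernel of $\sigma$.

If $0\le\phi\le1$, then $0\preceq\E[\phi(\omega)\rho_\omega]\preceq\sigma$. Hence there is a unique operator $B(\phi)$ with $0\preceq B(\phi)\preceq I$ and
\[
R\,B(\phi)\,R=\E[\phi(\omega)\rho_\omega].
\]
Extend $B$ linearly to bounded measurable functions. This is the \textbf{pretty good measurement}~\cite{HW}. Its \textbf{outcome} $\omega'$ is the random variable with $\Pr[\omega'\in A\mid\omega]=\Tr\rho_\omega B(1_A)$, so that
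\begin{equation}\label{eq:joint}
\E[\phi(\omega)\psi(\omega')]=\Tr\big(RB(\phi)RB(\psi)\big).
\end{equation}
In particular, $\omega'$ has the same law as $\omega$. Write $\sigma_{<\lambda}$ for the part of $\sigma$ with eigenvalues below $\lambda$, and define $\rho_{>\Lambda}$ similarly.

\begin{thm}[Finite-length bound]\label{thm:finite}
Take an ensemble, and label each $\omega$ measurably by a permutation $x_\omega\in\Sym_n$. Let $\lambda,\Lambda,K>0$, and let $\Omega_0$ be an event with $\Pr[\omega\in\Omega_0,\ x_\omega=x]\le K/n!$ for all $x\in\Sym_n$. Put
\[
\bar d=\E\dist(x_\omega,x_{\omega'}),\qquad
\eta=\Tr\sigma_{<\lambda}+\E\Tr(\rho_\omega)_{>\Lambda}+\Pr[\omega\notin\Omega_0].
\]
If $0<\gamma<1/2$ and $\bar d+5N\sqrt\eta\le(1-2\gamma)d$, then
\[
\mu(n,d)\le b_1^*(n,d)\le\frac{K\Lambda}{\lambda\gamma^2}.
\]
\end{thm}

The proof attaches to each permutation $x$ an operator $\Delta_x\succeq0$, defined by a Lyapunov equation, which acts as a distance from $x$ to the centre of the ensemble. The dual solution is built from the low eigenspaces of these operators. Its Gram vectors are modelled on those of~\cite[Ch.~2]{OAI}. The Lyapunov equation replaces the equivariant Perron--Frobenius eigenvector used there and in~\cite[Thm.~2.11]{Sal1}.

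\begin{eg}
Take a one-dimensional Hilbert space, and let $x_\omega$ be uniform on a set $A\subseteq\Sym_n$. Then $\omega'$ is independent of $\omega$. If the mean distance within $A$ is at most $(1-2\gamma)d$, we get $b_1^*\le n!/(\gamma^2|A|)$, a bound of Elias--Bassalygo type.
\end{eg}

\begin{defn}[Regular ensemble]
An ensemble $(X,\rho_X)$ is \textbf{regular} if $X$ is real with no atoms, all $\rho_X$ are unitarily equivalent to one state $\rho$, and $\Tr\sigma^{1/2}<\infty$. Its \textbf{Holevo information} is $\chi=S(\sigma)-S(\rho)$, where $S(\rho)=-\Tr\rho\ln\rho$.
\end{defn}

The $n$th power of an ensemble consists of independent copies $X_1,\dots,X_n$ and the states $\rho_{X_1}\otimes\dots\otimes\rho_{X_n}$. By (\ref{eq:joint}), its outcome makes the pairs $(X_i,X_i')$ independent copies of $(X,X')$. Labelling by $\sort(X_1,\dots,X_n)$ gives a Kendall tau counterpart of the criterion in~\cite{AG}.

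\begin{pro}\label{pro:single}
Let $n\to\infty$ and $d/N\to\delta$. If a regular ensemble satisfies $\Pr[(X_1-X_2)(X_1'-X_2')<0]<\delta$, then $\limsup\frac1n\ln b_1^*(n,d)\le\chi$.
\end{pro}

\section{Explicit Ensembles: Bounds Below the Hamming Bound}

It remains to choose ensembles. For $\beta\ge1$ put
\[
g(\beta)=\frac{\beta+1}2\ln\frac{\beta+1}2-\frac{\beta-1}2\ln\frac{\beta-1}2 .
\]
Then $g(1/\sin\theta)$ is the first Kabatiansky--Levenshtein exponent for spherical codes of angle $\theta$~\cite{KL}. The next lemma collects what we need about Gaussian states. The constant $e/\pi$ in it is the one behind the sphere packing exponent of~\cite{OAI}; see also~\cite{Sal2}. We claim no novelty for the lemma, but prove it in the form we use.

\begin{lem}\label{lem:gauss}
There are regular ensembles in which $(X,X')$ is a standard bivariate normal pair, with correlation $c<1$, and with either of the following properties.
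\begin{itemize}
\item[i)] For any given $0<\theta<\pi/2$, we have $c=\cos\theta$ and $\chi=g(1/\sin\theta)$.
\item[ii)] For any given $\xi>0$, we have $e^{2\chi}(1-c)\le e/\pi+\xi$.
\end{itemize}
\end{lem}

We can now state the main theorem. Each upper bound in it also bounds $\mu(n,d)$.

\begin{thm}[Asymptotic SDP bounds]\label{thm:main}
Let $n\to\infty$ and $d=d(n)\ge1$.
\begin{itemize}
\item[i)] If $d/N\to0$, then
\[
b_1^*(n,d)\le\Big(\frac{(1+o(1))\,n^2}{\pi^{3/2}\,d}\Big)^n .
\]
\item[ii)] If $d/N\to\delta\in(0,1/2]$, then
\[
\limsup\frac1n\ln b_1^*(n,d)\le g\Big(\frac1{\sin\pi\delta}\Big)\le\ln\frac1{2\delta}.
\]
\item[iii)] If $d=(1-\eps)N/2$, where $\eps\to0^+$ and $n\eps^2/\ln n\to\infty$, then
\[
\ln b_1^*(n,d)=\Big(\frac98+o(1)\Big)\,n\eps^2\ln\frac1\eps .
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor:HB}
For all sufficiently large $n$, and all $d$ with $2n\le d\le N/2$,
\[
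\mu(n,d)\le b_1^*(n,d)\le1.02^{-n}\,\HB(n,d).
\]
\end{cor}

This answers the question of~\cite{LH} in the stated range. The double-ball bound of~\cite{BE} gains at most a factor $2$ over $\HB$, so it too is beaten exponentially.

The gain is usually larger than Corollary~\ref{cor:HB} states. For $n\ll d\ll n^2$, part i) and (\ref{eq:HB}) give a gain of at least $1.507^n$ for large $n$. By (\ref{eq:GV}) the new bound is then within $(e^2\pi^{-3/2}+o(1))^n\le1.327^n$ of $\mu(n,d)$. Table~\ref{tab:exp} illustrates part ii).

\begin{table}[ht]
\centering
\caption{Exponents $\frac1n\ln(\text{bound})$ at relative distance $\delta$}\label{tab:exp}
\begin{tabular}{lccccc}
\toprule
$\delta$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\
\midrule
LP of~\cite{LH}, by Proposition~\ref{pro:LP} & $\infty$ & $\infty$ & $\infty$ & $\infty$ & --\\
Hamming bound, at least (by (\ref{eq:HB})) & 1.688 & 0.995 & 0.590 & 0.302 & 0.079\\
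Theorem~\ref{thm:main} ii), at most & \textbf{1.465} & \textbf{0.774} & \textbf{0.377} & \textbf{0.121} & \textbf{0}\\
\bottomrule
\end{tabular}
\end{table}

In part iii) the Hamming bound is still $e^{\Omega(n)}$, while the SDP is subexponential. The lower bound there shows that Theorem~\ref{thm:finite} captures the full strength of the SDP to leading order. It is a permutation analogue of the low-rate result of Navon and Samorodnitsky~\cite{NS}. Its proof follows the mass-concentration strategy of~\cite[Ch.~1]{OAI} and~\cite{Sal1}.

Closer still to $d=N/2$ there is a closed form. It combines Levenshtein's cubic polynomial~\cite{Lev} with the classical projection of Kendall's statistic onto Spearman's~\cite{HS}.

\begin{pro}\label{pro:cubic}
Let $n\ge3$, $\alpha=2(n+1)/(3n)$ and $\eps=1-2d/N$. If $-\alpha/(n-1)<\eps<\alpha/\sqrt{n-1}$, then
\[
b_1^*(n,d)\le\frac{(n-1)(1-\eps)(2\alpha+n\eps)}{\alpha^2-(n-1)\eps^2}.
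\]
In particular $\mu(n,N/2)<3n$.
\end{pro}

At $d=N/2$ the binary Plotkin bound is only of order $n^2$.

\begin{eg}
For $n=11$ and $d=23,25,27$, Proposition~\ref{pro:cubic} gives $\mu\le104,\,50,\,30$. The Hamming bounds are $201,\,120,\,75$. The LP of~\cite{LH} is non-increasing in $d$, and its value at $d=31$ is reported there as $359611$.
\end{eg}

\section{Conclusion \& Future Directions}

For large $n$ and $2n\le d\le N/2$, the SDP of Lim and Hagiwara is exponentially stronger than the Hamming bound, and pretty good measurements supply dual solutions that show it. In the low-rate regime of Theorem~\ref{thm:main} iii), these solutions have the optimal exponent to leading order.

We do not know the exponent of the SDP in the other two regimes, and non-Gaussian ensembles may lower the constant $\pi^{-3/2}$. It would also be useful to find good ensembles for $d<2n$, and to optimize Theorem~\ref{thm:finite} at moderate lengths.

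\appendix

\subsubsection{Limits of the LP bound}

\begin{proof}[Proof of Proposition~\ref{pro:LP}]
Fix $\xi_0\in(0,1)$ with $(1-\xi_0)^2>2\delta$, and put $k=\lceil\xi_0n\rceil$. The group $\Theta_n$ consists of the permutations that permute the blocks $\{i,n+1-i\}$. Call $w\in\Sym_n$ \emph{loose} if fewer than $k$ points $i$ have $w(i)$ in the block of $i$. This property is preserved by inversion. At most $\binom nk2^k(n-k)!=n!\,2^k/k!$ permutations are not loose. So a greedy choice gives a set $\mathcal V$ with $|\mathcal V|\ge k!/2^k$ in which $x^{-1}y$ is loose for all distinct $x,y$.

Let $w$ be loose. For at least $\binom{n-k}2-O(n)$ pairs $\{i,j\}$, the points $i,j,w(i),w(j)$ lie in four different blocks of size two. For such a pair, some element of $\Theta_n$ swaps $w(i)$ with $w(j)$ and fixes $i$ and $j$. So for uniform $\alpha\in\Theta_n$, the permutation $\alpha w\alpha^{-1}$ inverts $\{\alpha(i),\alpha(j)\}$ with probability $1/2$. For large $n$, some $\Theta_n$-conjugate of $w$ therefore has length at least $\delta N$.

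It follows that every matrix searched by the LP is non-positive on pairs of distinct elements of $\mathcal V$. Summing it over $\mathcal V\times\mathcal V$ gives $b_1\ge|\mathcal V|\ge k!/2^k$, so any $\xi<\xi_0$ will do.
\end{proof}

\subsubsection{The finite-length bound}

For a matrix $f$ indexed by $\Sym_n$, let $\bar f$ be the mean of its entries. Suppose that $f$ is real, $f\succeq0$, $\bar f>0$, and $f(x,y)\le0$ whenever $\dist(x,y)\ge d$. The $\mathcal G$-average of $f$ is positive semidefinite with constant row sums, so it is $\succeq\bar fJ$. Dividing it by $\bar f$ gives a feasible matrix. Hence
\begin{equation}\label{eq:cert}
b_1^*(n,d)\le\frac1{\bar f\,n!}\sum_xf(x,x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\eta=\eta_1+\eta_2+\eta_3$ for the three terms, in order, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The hypothesis forces $\eta<1$.

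\emph{Step 1: truncation.} Let $B_a=B(\phi)$ for $\phi(\omega)=\ell_a(x_\omega)$. By (\ref{eq:joint}),
\[
\bar d=2\sum_a\Tr\big(RB_aR(I-B_a)\big).
\]
Let $\Pi$ project onto the eigenspaces of $\sigma$ with eigenvalue at least $\lambda$. It has finite rank and commutes with $R$, and $\|R-\Pi R\|_2=\sqrt{\eta_1}$. Replacing both copies of $R$ by $\Pi R$ changes each trace by at most $2\sqrt{\eta_1}$.

From now on work on the range of $\Pi$. Let $R$ and $B_a$ denote the compressed operators, and put $\rho'_\omega=\Pi\rho_\omega\Pi$. Then
\[
R\succeq\sqrt\lambda\,I,\qquad\E\rho_\omega'=R^2,\qquad\Tr R^2=1-\eta_1,\qquad\E[\ell_a(x_\omega)\rho_\omega']=RB_aR,
\]
and $\bar d':=2\sum_a\Tr(RB_aR(I-B_a))\le\bar d+4N\sqrt\eta$.

\emph{Step 2: distance operators.} Let $\mathcal L(A)=\int_0^\infty e^{-sR}Ae^{-sR}\,ds$, the unique solution of $\mathcal L(A)R+R\mathcal L(A)=A$. The map $\mathcal L$ preserves positivity, and $\Tr(R^2\mathcal L(A))=\frac12\Tr(RA)$. Put $D_{x,a}=\ell_a(x)I-B_a$ and
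\begin{equation}\label{eq:Delta}
\Delta_x=4\sum_a\mathcal L(D_{x,a}RD_{x,a})=\sum_a\big[2\ell_a(x)I-4\ell_a(x)B_a+4\mathcal L(B_aRB_a)\big].
\end{equation}
The first form shows that $\Delta_x\succeq0$. The second form gives
\begin{equation}\label{eq:mean}
\E\Tr(\rho'_\omega\Delta_{x_\omega})=\sum_a\big[2\Tr(RB_aR)-4\Tr(RB_aRB_a)+2\Tr(RB_aRB_a)\big]=\bar d' .
\end{equation}
Expanding both sides, and using $\ell+\ell'-2\ell\ell'=|\ell-\ell'|$ for $\ell,\ell'\in\{0,1\}$, it also gives
\begin{equation}\label{eq:polar}
4\sum_aD_{x,a}RD_{y,a}=R\Delta_x+\Delta_yR-2\dist(x,y)R .
\end{equation}

\emph{Step 3: the dual solution.} Put $t=(1-\gamma)d$. Let $P_x$ project onto the eigenspaces of $\Delta_x$ with eigenvalue at most $t$. Define
\[
h(x,y)=\Tr(P_xR^{-1}P_yR^{-1}),\qquad Y_{x,a}=R^{1/2}D_{x,a}R^{-1}P_xR^{-1/2},\qquad f_0(x,y)=2\sum_a\Tr(Y_{x,a}^*Y_{y,a}).
\]
The matrix $h$ is the Gram matrix of the positive semidefinite operators $R^{-1/2}P_xR^{-1/2}$. So $h\succeq0$, and its entries are non-negative. The matrix $f_0$ is also a Gram matrix, and by (\ref{eq:polar})
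\[
f_0(x,y)=\tfrac12\Tr(P_x\Delta_xR^{-1}P_yR^{-1})+\tfrac12\Tr(\Delta_yP_yR^{-1}P_xR^{-1})-\dist(x,y)h(x,y).
\]
The operator $P_x\Delta_x$ is Hermitian and $\preceq tP_x$. Hence $f_0$ is real, and $f_0(x,y)\le(t-\dist(x,y))h(x,y)$. Therefore $f=f_0+\gamma d\,h$ satisfies
\[
f\succeq0,\qquad f(x,y)\le(d-\dist(x,y))h(x,y),\qquad\bar f\ge\gamma d\,\bar h .
\]

\emph{Step 4: its value.} Let $\bar P=\frac1{n!}\sum_xP_x$. We have $h(x,x)\le\lambda^{-1}\Tr P_x$. By Cauchy--Schwarz against $R$, which has $\|R\|_2\le1$, we also have $\bar h=\|R^{-1/2}\bar PR^{-1/2}\|_2^2\ge(\Tr\bar P)^2$. So (\ref{eq:cert}) gives $b_1^*\le1/(\gamma\lambda\Tr\bar P)$, provided $\Tr\bar P>0$.

Since $\Delta_x\succeq0$, we have $P_x\succeq I-\Delta_x/t$. Also $\Tr(\rho_\omega'P_x)=\Tr(\rho_\omega P_x)$ is at most $1$, and at most $\Lambda\Tr P_x+\Tr(\rho_\omega)_{>\Lambda}$. We use the first bound off $\Omega_0$ and the second on $\Omega_0$. With (\ref{eq:mean}) this gives
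\[
1-\eta_1-\bar d'/t\le\E\Tr(\rho'_\omega P_{x_\omega})\le K\Lambda\Tr\bar P+\eta_2+\eta_3 .
\]
Finally $\bar d'+\eta t\le\bar d+5N\sqrt\eta\le(1-2\gamma)d$. Hence $K\Lambda\Tr\bar P\ge1-\frac{1-2\gamma}{1-\gamma}\ge\gamma$, and the theorem follows.
\end{proof}

For powers of a regular ensemble we use the following estimate. Fix $\xi>0$, and put $\lambda=e^{-n(S(\sigma)+\xi)}$ and $\Lambda=e^{-n(S(\rho)-\xi)}$. Then in the $n$th power
\begin{equation}\label{eq:typ}
\Lambda/\lambda=e^{n(\chi+2\xi)},\qquad\eta_1+\eta_2=e^{-\Omega(n)} .
\end{equation}
To see this, draw an eigenvalue $p_k$ of $\sigma$ with probability $p_k$. The non-negative variable $-\ln p_k$ has mean $S(\sigma)$, and $\E\exp(-\frac12\ln p_k)=\Tr\sigma^{1/2}<\infty$. Chernoff's upper tail bound then controls $\eta_1$. The same variable for $\rho$ has mean $S(\rho)\le S(\sigma)$, and the lower tail bound controls $\eta_2$.

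\begin{proof}[Proof of Proposition~\ref{pro:single}]
The label $\sort(X_1,\dots,X_n)$ is uniform on $\Sym_n$, so we may take $K=1$ and $\eta_3=0$. Also $\bar d/N$ is the probability in the hypothesis. By (\ref{eq:typ}), Theorem~\ref{thm:finite} applies for large $n$ with a fixed small $\gamma$. Now let $\xi\to0$.
\end{proof}

\subsubsection{Technical Lemma~\ref{lem:gauss}}

We use standard facts on Gaussian states~\cite{Weed}. On $L^2(\Real)$, let $q,p$ be position and momentum with $[q,p]=2i$, and put $W(\zeta)=e^{i(\zeta_qq+\zeta_pp)}$ for $\zeta\in\Real^2$. For $\beta\ge1$, the thermal state $\Gamma_\beta$ has a geometric spectrum with ratio $(\beta-1)/(\beta+1)$, and entropy $g(\beta)$. It satisfies
\begin{equation}\label{eq:tms}
\Tr\big(\Gamma_\beta^{1/2}W(\zeta)\Gamma_\beta^{1/2}W(\zeta')\big)=\exp\Big(-\frac\beta2(|\zeta|^2+|\zeta'|^2)-\sqrt{\beta^2-1}\;\zeta\cdot\zeta'\Big).
\end{equation}
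Up to the sign of one momentum, this is the characteristic function of the two-mode squeezed vacuum. On $L^2(\Real^k)$ we take tensor products. A trace class operator $A$ is determined by its characteristic function $\Tr AW(\zeta)$.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Take $\beta=\diag(\beta_1,\dots,\beta_k)\succeq I$ and $u\in\Real^k$ with $\beta^2+uu^T\succ I$. Let $X$ be standard normal. Let $\rho_X$ be $\bigotimes_j\Gamma_{\beta_j}$ translated in position by $X\beta^{-1/2}u$. Then $\sigma$ is Gaussian, with position covariance $\beta+\beta^{-1/2}uu^T\beta^{-1/2}$, momentum covariance $\beta$, and no cross terms.

Write $\beta^2+uu^T=O\alpha^2O^T$, with $O$ orthogonal and $\alpha=\diag(\alpha_j)\succ I$. Change position coordinates by the matrix $\alpha^{-1/2}O^T\beta^{1/2}$, so that momenta change by its inverse transpose. Both covariances become $\alpha$. So $\sigma=\bigotimes_j\Gamma_{\alpha_j}$, and the ensemble is regular. The translation becomes $Xv$, where $v=\alpha^{-1/2}O^Tu$.

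Integrating over $X$ gives
\begin{equation}\label{eq:cf}
\Tr\big(\E[e^{isX}\rho_X]W(\zeta)\big)=e^{-s^2/2-s\,v\cdot\zeta_q}\Tr(\sigma W(\zeta)).
\end{equation}
Put $w_j=v_j/\sqrt{\alpha_j^2-1}$ and $m=\sum_j\alpha_jw_j^2$. Comparing (\ref{eq:cf}) with (\ref{eq:tms}) shows that $B(e^{is\,\cdot})=e^{s^2(m-1)/2}e^{is\,w\cdot q}$. Using (\ref{eq:cf}) again,
\[
\E e^{isX+is'X'}=e^{-(s^2+s'^2)/2-ss'\,v\cdot w}.
\]
So $(X,X')$ is standard bivariate normal, with $c=v\cdot w=\sum_j(O^Tu)_j^2\big/\big(\alpha_j\sqrt{\alpha_j^2-1}\big)$. Also $\chi=\sum_j(g(\alpha_j)-g(\beta_j))$. For i), take $k=1$, $\beta_1=1$ and $u=\cot\theta$.

For ii), put $F(s)=\sum_ju_j^2/(\beta_j^2-s^2)$ for $0\le s<1$. The rank-one update formulas give
\[
\prod_j\frac{\alpha_j^2-s^2}{\beta_j^2-s^2}=1+F(s),\qquad\sum_j\frac{(O^Tu)_j^2}{\alpha_j^2-s^2}=\frac{F(s)}{1+F(s)} .
\]
For $a>1$ we have the elementary integrals
\[
g(a)=1-\ln2+\frac12\int_0^1\ln(a^2-s^2)\,ds,\qquad\frac1{a\sqrt{a^2-1}}=\frac2\pi\int_0^1\frac{ds}{(a^2-s^2)\sqrt{1-s^2}} .
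\]
Together they yield
\[
2\chi=\int_0^1\ln(1+F(s))\,ds,\qquad1-c=\frac2\pi\int_0^1\frac{ds}{(1+F(s))\sqrt{1-s^2}}>0 .
\]
Fix $C>0$. Take $\beta_j^2=1+(j/l)^2$ and $u_j^2=2C/(\pi l)$ for $1\le j\le l^2$. Then $F(s)$ is a lower Riemann sum for
\[
\frac{2C}\pi\int_0^\infty\frac{dt}{1+t^2-s^2}=\frac C{\sqrt{1-s^2}},
\]
and converges to it as $l\to\infty$. Hence $2\chi\le\int_0^1\ln\frac{C+1}{\sqrt{1-s^2}}\,ds=\ln\frac{e(C+1)}2$. By dominated convergence, $\lim_l(1-c)\le2/(\pi C)$. Taking $C$ large, and then $l$ large, proves ii).
\end{proof}

\subsubsection{Main theorem, upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main} i)]
Fix an ensemble from Lemma~\ref{lem:gauss} ii), and fix $0<\gamma<1/3$. Define $s>0$ by
\[
n^2s\sqrt{2(1-c)/\pi}=(1-3\gamma)d,
\]
so that $s\to0$. Label the $n$th power by $\sort(Z)$, where $Z_i=i/n+sX_i$.

We first bound $\bar d$. For $i<j$ put $U=X_i-X_j$ and $U'=X_i'-X_j'$. The two labels disagree on this pair with probability $\psi((j-i)/n)$, where
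\[
\psi(t)=\Pr\big[\,|t-s(U+U')/2|<s|U-U'|/2\,\big].
\]
The variables $U+U'$ and $U-U'$ are independent centred normals. So $\psi$ is even and non-increasing on $t\ge0$, and $\int_\Real\psi=s\,\E|U-U'|=2s\sqrt{2(1-c)/\pi}$. Hence
\[
\bar d\le n\sum_{k\ge1}\psi(k/n)\le n^2\int_0^\infty\psi=(1-3\gamma)d .
\]

Next we find $K$. Let $\Omega_0$ be the event $(1-\gamma)n\le\sum_iX_i^2\le2n$, so that $\eta_3=e^{-\Omega(n)}$. On $\Omega_0$ the density of $Z$ is at most $(s\sqrt{2\pi e})^{-n}e^{\gamma n/2}$. Consider the probability density
\[
m(z)=(1+2\sqrt s)^{-1}\exp\big(-\max(0,-z,z-1)/\sqrt s\big).
\]
On $\Omega_0$ we have $\prod_im(Z_i)\ge\exp(-2n\sqrt s-\sqrt s\sum_i|X_i|)\ge e^{-4n\sqrt s}$. Under the density $\prod_im(z_i)$, every ordering has probability $1/n!$. So we may take
\[
K=(s\sqrt{2\pi e})^{-n}e^{n(\gamma/2+4\sqrt s)} .
\]

By (\ref{eq:typ}) and $d\ge1$, we have $5N\sqrt\eta\le\gamma d$ for large $n$. Apply Theorem~\ref{thm:finite}, and let $\xi\to0$ in (\ref{eq:typ}). This gives
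\[
\limsup\frac d{n^2}\,b_1^*(n,d)^{1/n}\le\frac{e^{\gamma/2}}{1-3\gamma}\cdot\frac{e^\chi\sqrt{1-c}}{\pi\sqrt e}.
\]
Let $\gamma\to0$. By Lemma~\ref{lem:gauss} ii), the infimum of the right side over ensembles is at most $\pi^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} ii)]
Use Lemma~\ref{lem:gauss} i) with $\theta<\pi\delta$. The centred normals $X_1-X_2$ and $X_1'-X_2'$ have correlation $\cos\theta$. By Sheppard's formula their signs differ with probability $\theta/\pi$. Apply Proposition~\ref{pro:single}, and let $\theta\to\pi\delta$.

For the second inequality, the function $g(1/\sin\theta)+\ln(2\theta/\pi)$ vanishes at $\pi/2$. Its derivative on $(0,\pi/2)$ is
\[
\frac1\theta-\frac{\cos\theta}{\sin^2\theta}\int_0^\theta\sec t\,dt .
\]
Chebyshev's integral inequality, for the decreasing function $\cos$ and the increasing function $\sec^2$, gives $\theta\int_0^\theta\sec t\,dt\le\sin\theta\tan\theta$. So the derivative is non-negative, and the function is at most $0$.
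\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} iii)]
Let $X$ be uniform on $[-1,1]$, and let $\rho_X$ project onto the vector $(\cos aX,\sin aX)$, for small $a>0$. Then $\sigma=\diag(1-p,p)$ with $p=a^2/3+O(a^4)$. Relative to the uniform law, $(X,X')$ has density
\[
\Big(\frac{\cos az\cos az'}{\sqrt{1-p}}+\frac{\sin az\sin az'}{\sqrt p}\Big)^2=1+6\sqrt p\,zz'+O(p).
\]
Since $\E[X_1\sgn(X_1-X_2)]=1/3$, it follows that
\[
\E[\sgn(X_1-X_2)\sgn(X_1'-X_2')]=\tfrac43\sqrt p+O(p).
\]

Fix $0<\xi<1$, and choose $a$ so that $\frac43\sqrt p=(1+2\xi)\eps$. Label the $n$th power by sorting. For large $n$ we then have $\bar d\le d-\xi\eps N/2$. Take $K=\Lambda=1$, $\gamma=\xi\eps/4$ and $\lambda=p^{(1+\xi)pn}(1-p)^n$. The binomial Chernoff bound gives $\eta\le e^{-\xi^2pn/3}$, which decays faster than any power of $n$. So Theorem~\ref{thm:finite} applies, and
\[
\ln b_1^*\le(1+\xi)pn\ln(1/p)+O(pn+\ln n).
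\]
Substitute $p=\frac9{16}(1+2\xi)^2\eps^2$, and let $\xi\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HB}]
Suppose there are counterexamples with $n\to\infty$, and pass to a subsequence on which $d/N\to\delta$. If $\delta=0$, part i) and (\ref{eq:HB}) give $\liminf(\HB/b_1^*)^{1/n}\ge\pi^{3/2}/(2e)>1.024$. If $\delta>0$, part ii) and (\ref{eq:HB}) give the lower bound $8/e^2>1.08$ instead. Either is a contradiction.
\end{proof}

\subsubsection{Main theorem, lower bound}

We use one inequality of Arcones and Gin\'e~\cite[Prop.~2.3]{ArG}. Let $U$ be the average of a bounded symmetric kernel over all pairs from $n$ independent, identically distributed samples. Suppose that the kernel has conditional mean zero given either argument. Then $\Pr[|U|>u]\le c_1e^{-c_2nu}$, where $c_1,c_2>0$ depend only on the bound for the kernel.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} iii)]
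Write $b=b_1^*(n,d)$. Suppose that along a subsequence
\begin{equation}\label{eq:contra}
\ln b\le\kappa\cdot\tfrac94n\eps^2\ln(1/\eps)\quad\text{for some fixed }0<\kappa<\tfrac12 .
\end{equation}
Then $b\,e^{-\Omega(n\eps^{7/4})}=o(1)$, which we use repeatedly.

Divide an optimal feasible matrix by its mean, which is at least $1$. Evaluate it at $(\sort(X),\sort(Y))$, for independent uniform $X,Y\in[-1,1]^n$. This gives a random variable $f=\langle v(X),v(Y)\rangle$ with $\|v\|^2\le b$ and $\E f=1$. It satisfies $f\le0$ whenever $\tau\le\eps$, where $\tau=\tau(\sort(X),\sort(Y))$.

\emph{Step 1: reduction to a cube.} Put $t_i=3|X_iY_i|$ and $s_i=\sgn(X_iY_i)$, and let $T=\sum_it_is_i$ and $V=\sum_it_i^2$. Given $(X_i,Y_i)$, the conditional mean of $\sgn(X_i-X_j)\sgn(Y_i-Y_j)$ is $X_iY_i$. Hence $\tau=2T/(3n)+U$, with $U$ as in the inequality above.

Condition on the magnitudes $|X_i|,|Y_i|$. Call them \emph{good} if $|V/n-1|\le\sqrt\eps$ and the conditional probability of $|U|>\eps^{3/2}$ is at most $e^{-c_2n\eps^{3/2}/2}$. Since $\E t_i^2=1$, the inequalities of Hoeffding and Markov show that they are good with probability $1-o(1/b)$. As $|f|\le b$, we can fix good magnitudes for which the conditional mean of $f$ is at least $1/2$. All expectations below are conditional on them.

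The vector $s$ is uniform on $\{\pm1\}^n$. Let $F(s)=\E[f\mid s]$. Each Fourier--Walsh coefficient $\hat F(S)$ is the inner product of the corresponding coefficients of $v(X)$ and $v(Y)$, as functions of the signs of $X$ and $Y$. So $\sum_S|\hat F(S)|\le b$, by Cauchy--Schwarz and Parseval. Put
\[
T_0=\tfrac32n(\eps-\eps^{3/2}),\qquad Z=T/T_0,\qquad r=T_0/V\sim\tfrac32\eps,\qquad L=T_0^2/V\sim\tfrac94n\eps^2 .
\]
If $Z\le1$ and $|U|\le\eps^{3/2}$, then $f\le0$. Hence the positive part $F_+$ satisfies $\E[F_+1_{Z\le1}]=o(1)$.

\emph{Step 2: smoothing.} Fix constants $a,u_0$ and $x>0$ with $\sqrt{2\kappa}<a$ and $\sqrt{a^2+x^2}<u_0<1$. Let $\varphi$ be the centred normal density of variance $\eps^{1/4}/L$. Put $m(u)=\E[F\varphi(u-Z)]$ and $\|m\|=\int|m|$.

Since $\int m\ge1/2$, we have $\|m\|\ge1/2$ and $\int m_+\ge\|m\|/2$. On the other hand,
\[
\int_{u<u_0}m_+\le\E[F_+1_{Z\le1}]+b\,e^{-(1-u_0)^2L\eps^{-1/4}/2}=o(1).
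\]
So for large $n$,
\begin{equation}\label{eq:mass}
\int_{u\ge u_0}|m|\ge\|m\|/3 .
\end{equation}

Let $\tilde m(\zeta)=\int e^{L\zeta u}m(u)\,du$ for complex $\zeta$. On the disc $|\zeta|\le1/(6r)$ we have $|r\zeta t_i|\le1/2$, and
\begin{equation}\label{eq:fact}
\tilde m(\zeta)=G(\zeta)\,e^{\eps^{1/4}L\zeta^2/2}\prod_i\cosh(r\zeta t_i),\qquad G(\zeta)=\sum_S\hat F(S)\prod_{i\in S}\tanh(r\zeta t_i).
\end{equation}
On this disc $G$ is holomorphic, $|G|\le b$, and $\prod_i\cosh(r\zeta t_i)=\exp(L\zeta^2/2+O(Lr^2|\zeta|^4))$.

\emph{Step 3: maximum principle.} Off the segment $[-ia,ia]$, take the branch $\sqrt{\zeta^2+a^2}\sim\zeta$ and put
\[
H(\zeta)=\tfrac12\re\big(\zeta\sqrt{\zeta^2+a^2}\big)+\tfrac{a^2}2\ln\big|\big(\zeta+\sqrt{\zeta^2+a^2}\big)/a\big| .
\]
This function is harmonic, and extends continuously by $0$ to the segment. At infinity it equals $\frac12\re\zeta^2+\frac{a^2}2\ln|\zeta|+O(1)$. In the right half-plane it is the real part of a primitive of $\sqrt{\zeta^2+a^2}$. There the imaginary part of this square root has the sign of $\operatorname{Im}\zeta$. Hence
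\[
H(x+iy)\le H(x)\le x\sqrt{a^2+x^2}\quad\text{for all real }y .
\]

The function $\ln|G|+L(\frac12\re\zeta^2-H)$ is subharmonic on the disc minus the segment. On the segment it is at most $\ln\|m\|+o(L)$, by (\ref{eq:fact}) and $|\tilde m(iy)|\le\|m\|$. On the boundary circle it is at most $\ln b-\frac{a^2}2L\ln(1/\eps)+O(L)$, which tends to $-\infty$ by (\ref{eq:contra}). So it is at most $\ln\|m\|+o(L)$ on the whole disc. Using (\ref{eq:fact}) again,
\[
|\tilde m(x+iy)|\le\|m\|\exp\big(Lx\sqrt{a^2+x^2}+o(L)\big)\quad\text{uniformly for }|y|\le\eps^{-1/4}.
\]

\emph{Step 4: inversion.} For all real $y$, the bounds $|F|\le b$ and $\cosh t\le e^{t^2/2}$ give $|\tilde m(x+iy)|\le b\,e^{Lx^2}e^{-\eps^{1/4}Ly^2/2}$. The integral of this over $|y|>\eps^{-1/4}$ is $o(1)$. Fourier inversion gives $|m(u)|\le\frac L{2\pi}e^{-Lxu}\int|\tilde m(x+iy)|\,dy$. Since $L/\ln n\to\infty$, we have $\eps^{-1/4}=e^{o(L)}$. Therefore
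\[
\int_{u\ge u_0}|m|\le\|m\|\exp\big(-Lx(u_0-\sqrt{a^2+x^2})+o(L)\big)+o(1)=o(\|m\|).
\]
This contradicts (\ref{eq:mass}). So (\ref{eq:contra}) is impossible for every $\kappa<1/2$, which is the required lower bound.
\end{proof}

\subsubsection{The closed-form bound}

\begin{proof}[Proof of Proposition~\ref{pro:cubic}]
In this proof products of matrices are entrywise, and a scalar stands for that multiple of $J$. Put $m=n-1$.

The matrix $N\tau$ is the Gram matrix of the vectors $(\sgn(x^{-1}(i)-x^{-1}(j)))_{i<j}$. Project them orthogonally onto the subspace of vectors $(u_i-u_j)_{i<j}$. The projection has $u_i=(2x^{-1}(i)-n-1)/n$, and squared norm $(n^2-1)/3=\alpha N$. Hence $\tau\succeq\alpha\varrho$, where $\varrho$ (Spearman's correlation) is the Gram matrix of unit vectors $e_x\in\Real^m$. Also $\varrho^2\succeq1/m$, because $\varrho^2-1/m$ is the Gram matrix of the matrices $e_xe_x^T-I/m$.

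Put $c=(\alpha+\eps)/(\alpha+m\eps)$ and $w=(\alpha^2-m\eps^2)/(\alpha+m\eps)$. Both are positive. By the Schur product theorem,
\[
(\tau-\eps)(\varrho+c)\succeq(\alpha\varrho-\eps)(\varrho+c)\succeq(\alpha c-\eps)\varrho+\frac\alpha m-\eps c=w\Big(\varrho+\frac1m\Big).
\]
Hence $f=(\tau-\eps)(\varrho+c)^2\succeq w(\varrho+1/m)(\varrho+c)\succeq w(1+c)/m$. The matrix $f$ is non-positive at distances at least $d$, and its diagonal is $(1-\eps)(1+c)^2$. So (\ref{eq:cert}) gives $b_1^*\le m(1-\eps)(1+c)/w$, which is the stated bound. At $\eps=0$ it equals $3n(n-1)/(n+1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{JSB} A. Jiang, M. Schwartz and J. Bruck, ``Correcting charge-constrained errors in the rank-modulation scheme,'' \emph{IEEE Trans. Inform. Theory}, vol. 56, no. 5, 2010.
\bibitem{BM} A. Barg and A. Mazumdar, ``Codes in permutations and error correction for rank modulation,'' \emph{IEEE Trans. Inform. Theory}, vol. 56, no. 7, 2010.
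\bibitem{BE} S. Buzaglo and T. Etzion, ``Bounds on the size of permutation codes with the Kendall $\tau$-metric,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, no. 6, 2015.
\bibitem{Abd} A. Abdollahi, J. Bagherian, F. Jafari, M. Khatami, F. Parvaresh and R. Sobhani, ``New upper bounds on the size of permutation codes under Kendall $\tau$-metric,'' arXiv:2303.02349.
\bibitem{Abiad} A. Abiad, D. Jaramillo-Velez, K. D. Morris and J. Rosenthal, ``Permutation codes via spectral graph theory,'' arXiv:2611.14819.
\bibitem{LH} F. Lim and M. Hagiwara, ``Linear programming upper bounds on permutation code sizes from coherent configurations related to the Kendall tau distance metric,'' arXiv:1202.0241.
\bibitem{AG} O. Alrabiah and V. Guruswami, ``Binary code rate bounds via classical--quantum channels,'' arXiv:2608.09347.
\bibitem{ABCR} A. Akhiiarov, P. Boyvalenkov, D. Cherkashin and A. Raigorodskii, ``Quantum channel bounds for constant-composition codes,'' arXiv:2611.10827.
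\bibitem{OAI} OpenAI, \emph{Ten Advances in Mathematics and Theoretical Computer Science}, Chapters 1 and 2, 2026.
\bibitem{Sal1} A. Salmon, ``The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$,'' arXiv:2609.03736.
\bibitem{Sal2} A. Salmon, ``The rate of the Delsarte bound for binary codes and spheres,'' arXiv:2610.21263.
\bibitem{HW} P. Hausladen and W. K. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' \emph{J. Modern Optics}, vol. 41, 1994.
\bibitem{KL} G. A. Kabatiansky and V. I. Levenshtein, ``On bounds for packings on a sphere and in space,'' \emph{Probl. Inform. Transm.}, vol. 14, 1978.
\bibitem{NS} M. Navon and A. Samorodnitsky, ``On Delsarte's linear programming bounds for binary codes,'' in \emph{Proc. 46th IEEE FOCS}, 2005.
\bibitem{Lev} V. I. Levenshtein, ``Universal bounds for codes and designs,'' in \emph{Handbook of Coding Theory}, Elsevier, 1998.
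\bibitem{HS} J. H\'ajek and Z. \v{S}id\'ak, \emph{Theory of Rank Tests}, Academic Press, 1967.
\bibitem{Weed} C. Weedbrook \emph{et al.}, ``Gaussian quantum information,'' \emph{Rev. Mod. Phys.}, vol. 84, 2012.
\bibitem{ArG} M. A. Arcones and E. Gin\'e, ``Limit theorems for $U$-processes,'' \emph{Ann. Probab.}, vol. 21, 1993.
\end{thebibliography}

\end{document}
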